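\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\As}{\mathcal{A}^{\mathrm{sing}}}

\title{The singular attainable set of the $\ell_\infty$ problem on the Cartan group:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the $\ell_\infty$ sub-Finsler problem on the Cartan group, Ardentov, Le Donne and Sachkov described the set attained in a given time by singular trajectories, and showed that only two types of controls lead to its boundary. We give a short proof that does not use the maximum principle. A change of variables reduces the theorem to two bounds for the variance of a monotone function. One follows from a pointwise comparison, the other from an integral identity. The proof also gives the converse: every control of these two types leads to the boundary. Moreover, every point of the set is attained with at most three switchings.
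\end{abstract}

\section{Introduction}

Carnot groups with polyhedral norms describe word metrics of nilpotent groups at large scale~\cite{Pansu}. A face of such a norm produces a large family of minimizers, since every curve whose velocity stays in the face is optimal. The endpoints of these curves fill a part of the sub-Finsler sphere, and finding this part is a problem about an attainable set.

For the Cartan group with the $\ell_\infty$ norm, the problem was solved by Ardentov, Le Donne and Sachkov~\cite{ALS}. They proved that a control leading to the boundary of the attainable set belongs to one of two explicit families, with at most two and exactly three switchings respectively \cite[Theorem~8]{ALS}. From this they derived inequalities that define the set and show that it is semi-algebraic \cite[Corollaries~3,~4]{ALS}. (We follow the numbering of the arXiv version.) Their proof, the only one known to us, begins with the Pontryagin maximum principle. The extremals are classified through the phase portraits of the adjoint system, and those with too many switchings are excluded by means of symmetric trajectories with the same endpoint. That every control of the second family does reach the boundary is supported there by numerical simulation.

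Our aim is to prove these results directly. We encode a trajectory by a nondecreasing function $f\colon(0,1)\to[0,1]$. The endpoint then records the mean, the mean difference and the variance of $f$. When the first two are fixed, the variance has a sharp lower and a sharp upper bound, and the two families of controls are the cases of equality. No adjoint system, existence theorem or analysis of cut points is needed, and necessity and sufficiency are obtained together. The other subjects of~\cite{ALS}, such as abnormal extremals and the bang-bang flow, are neither used nor treated here.

The text is organized as follows. Sec.~\ref{sec:problem} recalls the problem. In Sec.~\ref{sec:mon} we pass from trajectories to monotone functions, and in Sec.~\ref{sec:var} we prove the two bounds. Sec.~\ref{sec:att} contains the main result, Theorem~\ref{th:main}, and its consequences. Sec.~\ref{sec:concl} lists some remaining questions.

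Several ingredients have a history. Abels and Vinberg~\cite{AV} interpreted attainable sets with nonnegative controls in step~2 through independent random variables; see also Podobryaev~\cite{Pod}, who treats rank~3 by the maximum principle. Kenyon~\cite{Kenyon} rescales monotone paths to probability measures on $[0,1]$ in order to study pattern densities in binary words, and our change of variables is of the same kind. The bounds of Sec.~\ref{sec:var} belong to the classical comparison of the mean range of a sample, here of size two, with the standard deviation. This goes back to Plackett~\cite{Plackett}, and bounds in both directions for bounded random variables were obtained by Hartley and David~\cite{HD}. We claim no novelty for these inequalities themselves. Our contribution is the reduction of the control problem to them, together with short complete proofs, notably through identity~\eqref{identity}.

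\section{Problem statement. Types of controls}\label{sec:problem}

We use the model $M=\R^5_{x,y,z,v,w}$ of the Cartan group from~\cite{ALS}. The $\ell_\infty$ sub-Finsler problem is the time-optimal problem for the system
\begin{equation}\label{sys}
\dot x=u_1,\quad \dot y=u_2,\quad \dot z=\frac{xu_2-yu_1}{2},\quad
\dot v=\frac{x^2+y^2}{2}\,u_2,\quad \dot w=-\frac{x^2+y^2}{2}\,u_1,
\end{equation}
with measurable controls $|u_1|,|u_2|\le1$. Trajectories $q=(x,y,z,v,w)$ start at the origin, and controls that agree almost everywhere are identified.

Fix $T>0$. We call a trajectory on $[0,T]$ \emph{singular} if one component of its control is identically $1$ or identically $-1$. Such a trajectory is optimal, because $|\dot x|,|\dot y|\le 1$. Let $\As(T)$ be the set of endpoints of singular trajectories, and let $\A(T)$ be its part attained with $u_2\equiv1$. The rotation
\[
(x,y,z,v,w)\mapsto(-y,x,z,-w,v),\qquad (u_1,u_2)\mapsto(-u_2,u_1)
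\]
preserves~\eqref{sys}, so $\As(T)$ is the union of four rotated copies of $\A(T)$. From now on $u_2\equiv 1$, and a control means the function $u_1$.

The set $\A(T)$ lies in the hyperplane $\{y=T\}$, and its boundary $\partial\A(T)$ is taken in this hyperplane. A control is \emph{geometrically optimal} if $q(T)\in\partial\A(T)$.

\begin{definition}
A piecewise constant control is
\begin{itemize}
\item of \emph{type 1} if its successive values are $\varepsilon_1,c,\varepsilon_2$, where $\varepsilon_1,\varepsilon_2\in\{\pm1\}$ and $c\in[-1,1]$, with arbitrary nonnegative durations;
\item of \emph{type 2} if its successive values are $\varepsilon,-\varepsilon,\varepsilon,-\varepsilon$, where $\varepsilon=\pm1$, with positive durations $T_b,T_1,T_2,T_e$ such that
\begin{equation}\label{cut}
T_e\le\frac{T_2-T_b}{T_2+T_b}\,T_1 .
\end{equation}
\end{itemize}
\end{definition}

These are the two families of \cite[Theorem~8]{ALS}; note that \eqref{cut} forces $T_b<T_2$.

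\section{Singular trajectories as monotone functions}\label{sec:mon}

Let $\F$ be the set of right-continuous nondecreasing functions $f\colon(0,1)\to[0,1]$. The \emph{completed graph} of $f$ is the curve from $(0,0)$ to $(1,1)$ obtained from its graph by inserting vertical segments at the jumps and at both ends. The \emph{moments} of $f$ are
\[
m=\int_0^1 f\,ds,\qquad g=\int_0^1(2s-1)f\,ds,\qquad D=\int_0^1(f-m)^2\,ds .
\]
For $|x|\le T$ put $\alpha=(T+x)/2$ and $\beta=(T-x)/2$. Define a polynomial map $\Phi(x,m,g,D)=(x,T,z,v,w)$ by
\begin{equation}\label{Phi}
z=\alpha\beta(1-2m),\qquad
v+w=\tfrac23\beta^3+2\alpha^2\beta(1-m-g),\qquad
v-w=\tfrac23\alpha^3+2\alpha\beta^2(m^2+D).
\end{equation}
For $|x|<T$ these equations can be solved in turn for $m$, $g$, $D$. So $\Phi$ is a homeomorphism of $(-T,T)\times\R^3$ onto $\{y=T,\ |x|<T\}$, with rational inverse. For $x=\pm T$ the value of $\Phi$ does not depend on $m,g,D$. It is the endpoint for $u_1\equiv\pm1$, the only control with $x(T)=\pm T$.

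\begin{lemma}\label{lem:red}
Let $|x_1|<T$. The controls with $x(T)=x_1$ correspond bijectively to the functions $f\in\F$, in such a way that $q(T)=\Phi(x_1,m,g,D)$. Intervals on which $u_1$ is constant correspond to straight segments of the completed graph, horizontal for $u_1=1$ and vertical for $u_1=-1$.
\end{lemma}

\begin{proof}
The functions $a=(t+x(t))/2$ and $b=(t-x(t))/2$ are nondecreasing, and they end at $\alpha=(T+x_1)/2$ and $\beta=(T-x_1)/2$. Hence the point $(a/\alpha,b/\beta)$ traces the completed graph of a unique $f\in\F$. Conversely, parametrize the points $(s,p)$ of a completed graph by $t=\alpha s+\beta p$. Then $a=\alpha s$ and $b=\beta p$ are nondecreasing with sum $t$, so they are $1$-Lipschitz, and $u_1=\dot a-\dot b$ is the required control. The claim about segments follows from $\dot a=(1+u_1)/2$, $\dot b=(1-u_1)/2$.

System~\eqref{sys} gives $\dot z=a\dot b-b\dot a$, \ $\dot v+\dot w=2(a^2+b^2)\dot b$ and $\dot v-\dot w=2(a^2+b^2)\dot a$. Integrating by parts, we get at time $T$
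\[
z=\alpha\beta-2\int_0^T b\dot a\,dt,\qquad
v+w=\tfrac23\beta^3+2\alpha^2\beta-4\int_0^T ab\dot a\,dt,\qquad
v-w=\tfrac23\alpha^3+2\int_0^T b^2\dot a\,dt .
\]
We have $b=\beta f(a/\alpha)$ wherever $\dot a>0$. By the substitution $s=a/\alpha$, the three integrals equal $\alpha\beta m$, \ $\alpha^2\beta(m+g)/2$ and $\alpha\beta^2(m^2+D)$. This is~\eqref{Phi}.
\end{proof}

Let $\chi_m\in\F$ be the indicator function of $\{s\ge 1-m\}$, $0\le m\le 1$. A \emph{ramp} is either one of the functions $\chi_m$ or a function $\max(0,\min(1,\ell))$ with $\ell$ affine and nondecreasing.

\begin{lemma}\label{lem:types}
Controls of type 1 correspond to ramps. Controls of type 2 correspond to the functions that take exactly two values, one of them in $(0,1)$, and such that either the other value is $0$ and $m\ge\frac12$, or the other value is $1$ and $m\le\frac12$.
\end{lemma}

\begin{proof}
Type 1 means that the completed graph leaves $(0,0)$ along a side of the unit square, follows a straight segment, and reaches $(1,1)$ along a side; any of the three parts may be absent. These are the completed graphs of ramps.

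Controls with values $\varepsilon,-\varepsilon,\varepsilon,-\varepsilon$ and arbitrary positive durations correspond to the two-valued functions with one value in $(0,1)$ and the other equal to $0$ (for $\varepsilon=1$) or to $1$ (for $\varepsilon=-1$). The part of the square below the graph in the first case, and above it in the second, is a rectangle of area
\[
S=\frac{T_2}{T_b+T_2}\cdot\frac{T_1}{T_1+T_e}.
\]
Thus $m=S$ or $m=1-S$ respectively, and \eqref{cut} is equivalent to $S\ge\frac12$.
\end{proof}

\section{Bounds for the variance}\label{sec:var}

Put $r=\max(m,1-m)$ and $\mu=\min(m,1-m)$. The half-turn of the square replaces $f(s)$ by $1-f(1-s)$, up to the values at jumps. It changes $m$ to $1-m$, preserves $g$, $D$, $r$, $\mu$, and takes ramps to ramps.

Write $\E$ for the integral over $(s_1,s_2,s_3)\in(0,1)^3$, and let $\eta_i=f(s_i)-m$. Since $f$ is nondecreasing with values in $[0,1]$,
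\begin{equation}\label{eta}
|\eta_i|\le r,\qquad \E\eta_i=0,\qquad \E\eta_i^2=D,\qquad \E(\eta_1-\eta_2)^2=2D,\qquad \E|\eta_1-\eta_2|=2g .
\end{equation}
In particular $g\ge0$. Further,
\begin{equation}\label{gmax}
m(1-m)-g=\int_0^1(2s-1)(\chi_m-f)\,ds=2\int_0^1(s-1+m)(\chi_m-f)\,ds\ge0,
\end{equation}
because the last integrand is nonnegative; equality holds only for $f=\chi_m$. So $(m,g)$ lies in the set
\[
\Omega=\{(m,g)\mid 0\le m\le1,\ \ 0\le g\le m(1-m)\}.
\]

\subsection{Upper bound}

On $\Omega$ we have $r-g\ge r^2>0$, so the function
\[
D_+(m,g)=\frac{r^2g}{r-g}
\]
is continuous there.

\begin{prop}\label{prop:up}
Every $f\in\F$ satisfies $D\le D_+(m,g)$. Equality holds if and only if $f$ is constant, or $f=\chi_m$, or $f$ corresponds to a control of type 2.
\end{prop}

\begin{proof}
Consider the nonnegative functions
\[
A=|\eta_1-\eta_2|\,\big(r+\min(\eta_1,\eta_2)\big)\big(r-\max(\eta_1,\eta_2)\big),\qquad
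B=|\eta_1-\eta_2|\,|\eta_2-\eta_3|\,|\eta_3-\eta_1| ,
\]
and let $J=\E\big[|\eta_1-\eta_2|\,\eta_1\eta_2\big]$. Since $A=|\eta_1-\eta_2|\,(r^2-r|\eta_1-\eta_2|-\eta_1\eta_2)$, formulas~\eqref{eta} give
\[
\E A=2r^2g-2rD-J .
\]
The product $|\eta_1-\eta_2|(\eta_3-\eta_1)(\eta_3-\eta_2)$ equals $-B$ when $\eta_3$ lies between $\eta_1$ and $\eta_2$, and $B$ otherwise. So its three cyclic permutations sum to $B$. Integrating first in $s_3$, we obtain
\[
\tfrac13\E B=\E\big[|\eta_1-\eta_2|(\eta_3-\eta_1)(\eta_3-\eta_2)\big]=2gD+J .
\]
The sum of the two equalities is
\begin{equation}\label{identity}
2\big(r^2g-(r-g)D\big)=\E A+\tfrac13\E B ,
\end{equation}
which proves the bound.

By right-continuity of $f$, equality means that $A$ and $B$ vanish identically. Now $B\equiv0$ says that $f$ takes at most two values. If it takes two, then $A\equiv0$ says that the smaller is $m-r$ or the larger is $m+r$. We have $m-r\le0$, with equality exactly when $m\ge\frac12$, and $m+r\ge1$, with equality exactly when $m\le\frac12$. So the condition is that the smaller value is $0$ and $m\ge\frac12$, or the larger is $1$ and $m\le\frac12$. By Lemma~\ref{lem:types}, this describes the nonconstant functions $\chi_m$ and the controls of type 2.
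\end{proof}

\subsection{Lower bound}

For $0<m=\mu\le\frac12$, the following ramps have mean $\mu$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c|c}
\text{ramp}&\text{parameter}&g&D\\ \hline
\mu+k(2s-1)&0\le k\le\mu&k/3&k^2/3\\
\max\big(0,\ 2\mu(s-1+l)/l^2\big)&1\ge l\ge2\mu&\mu(1-2l/3)&4\mu^2/(3l)-\mu^2\\
\max\big(0,\min\big(1,\ \frac12+(s-1+\mu)/l\big)\big)&2\mu\ge l\ge0&\mu(1-\mu)-l^2/12&\mu(1-\mu)-l/6
\end{array}
\]
In the last row, $l=0$ stands for $\chi_\mu$. Each row begins with the function that ends the previous one, and $g$ increases from $0$ to $\mu(1-\mu)$ through the table. Using also the half-turn and the constants $0$ and $1$, we get for every $(m,g)\in\Omega$ a ramp with moments $(m,g,D_-(m,g))$, where
\begin{equation}\label{Dminus}
D_-(m,g)=
\begin{cases}
3g^2,& g\le\frac13\mu,\\[1mm]
\dfrac{8\mu^3}{9(\mu-g)}-\mu^2,&\frac13\mu<g<\mu-\frac43\mu^2,\\[3mm]
\mu(1-\mu)-\sqrt{\big(\mu(1-\mu)-g\big)/3},& g\ge\mu-\frac43\mu^2 .
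\end{cases}
\end{equation}
The branches agree at the junctions and $0\le D_-\le\mu$, so $D_-$ is continuous on $\Omega$.

\begin{prop}\label{prop:low}
Every $f\in\F$ satisfies $D\ge D_-(m,g)$. Equality holds if and only if $f$ is a ramp.
\end{prop}

\begin{proof}
It suffices to show that any ramp $f_0$ is the unique minimizer of $D$ among the functions $f\in\F$ with the same $m$ and $g$. If $f_0=\chi_m$, there is no other such function, by~\eqref{gmax}. Let $f_0=\max(0,\min(1,\ell))$. Since $\ell$ is affine, $\int_0^1 f\ell\,ds$ depends only on $m$ and $g$. Hence
\[
D(f)-D(f_0)=\int_0^1\big((f-\ell)^2-(f_0-\ell)^2\big)\,ds .
\]
As $f_0(s)$ is the unique point of $[0,1]$ nearest to $\ell(s)$, the integrand is positive wherever $f\neq f_0$.
\end{proof}

\subsection{Intermediate values}

We have shown that the moments of any $f\in\F$ belong to the compact set
\[
K=\{(m,g,D)\mid (m,g)\in\Omega,\ \ D_-(m,g)\le D\le D_+(m,g)\}.
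\]

\begin{prop}\label{prop:fill}
Every point of $K$ is the triple of moments of a function whose completed graph consists of at most four segments.
\end{prop}

\begin{proof}
By the half-turn we may assume $m\ge\frac12$. Put $h_0=m^2/(m-g)\in[m,1]$. For $h_0\le h\le1$ the point $(m/h,g/h)$ lies in $\Omega$. Multiply the corresponding ramp by $h$. The result has moments
\[
m,\qquad g,\qquad h^2D_-(m/h,g/h),
\]
and its completed graph consists of at most three segments followed by a vertical one. The last moment is continuous in $h$ and equals $D_-(m,g)$ at $h=1$. At $h=h_0$ the ramp is $\chi_{m/h_0}$, and this moment equals $mh_0-m^2=D_+(m,g)$. So it takes all intermediate values.
\end{proof}

\section{The attainable set and its boundary}\label{sec:att}

\subsection{Geometrically optimal controls}

\begin{theorem}\label{th:main}
Let $T>0$ and $u_2\equiv1$.
\begin{itemize}
\item[$(a)$] The attainable set is $\A(T)=\Phi\big([-T,T]\times K\big)$. In particular, it is compact.
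\item[$(b)$] A control leads to the boundary of $\A(T)$ in the hyperplane $\{y=T\}$ if and only if it is of type 1 or of type 2.
\end{itemize}
\end{theorem}

\begin{proof}
The two points of $\A(T)$ with $|x|=T$ are given by $\Phi$. They lie on the boundary, and their controls $u_1\equiv\pm1$ are of type 1. So let $|x|<T$. Then $(a)$ follows from Lemma~\ref{lem:red} and Propositions~\ref{prop:up}--\ref{prop:fill}.

Since $\Phi$ is a homeomorphism for $|x|<T$, a control is geometrically optimal exactly when $(m,g,D)\in\partial K$. The functions $D_\pm$ are continuous, and they coincide on $\partial\Omega$, where both equal $g$. Hence $\partial K$ is the union of their graphs. By Propositions~\ref{prop:up} and~\ref{prop:low}, the moments lie on these graphs exactly when $f$ is a ramp or corresponds to a control of type 2; recall that the constants and $\chi_m$ are ramps. By Lemma~\ref{lem:types}, ramps correspond to type 1.
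\end{proof}

\begin{remark}
The ``only if'' part of $(b)$ is \cite[Theorem~8]{ALS}. The ``if'' part shows that \eqref{cut} gives the exact time at which geometric optimality is lost, as was found numerically in the remark preceding that theorem.
\end{remark}

\begin{corollary}
The set $\As(T)$ is semi-algebraic.
\end{corollary}

\begin{proof}
The formulas for $D_\pm$ show that $K$ is semi-algebraic. Apart from two points, $\A(T)$ is given by $y=T$, $|x|<T$ and $(m,g,D)\in K$, where $m,g,D$ are rational functions of $x,z,v,w$. Finally, $\As(T)$ is the union of four linear images of $\A(T)$.
\end{proof}

The next statement improves the bound of four switchings in \cite[Proposition~1]{ALS}.

\begin{corollary}
Every point of $\As(T)$ is attained by a piecewise constant singular control with at most three switchings. The number three cannot be lowered.
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:fill} and Lemma~\ref{lem:red}. Consider the endpoint of a control of type~2. It lies on $\partial\A(T)$, and $D>D_-(m,g)$ there, because the corresponding function is not a ramp. Any control reaching this point in time $T$ has $u_2\equiv1$, is geometrically optimal, and is not of type 1. So it is of type 2 and has three switchings.
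\end{proof}

\subsection{Inequalities in the original coordinates}

Theorem~\ref{th:main} already describes $\A(T)$ explicitly. In~\cite{ALS} the inequalities are solved for $z$, $w$ and $v$ in turn, and we now recover that form. By the dilations $(x,y,z,v,w)\mapsto(Tx,Ty,T^2z,T^3v,T^3w)$ we may take $T=1$. The change $u_1\mapsto-u_1$ gives the symmetry
\begin{equation}\label{refl}
(x,z,v,w)\mapsto(-x,-z,v,-w)
\end{equation}
of $\A(1)$, so we may also take $z\ge0$. For $|x|<1$ put
\begin{gather*}
m=\frac12-\frac{2z}{1-x^2},\qquad P=12v-1-3x^2,\qquad Q=12w+3x+x^3,\\
w_{\max}=\frac{3-15x-3x^2-17x^3}{96}+\frac z2-\frac{z^2}{2(1+x)},\qquad \tau=\frac{w_{\max}-w}{\alpha\beta},\\
\tau_1=\tfrac13(\alpha m+\beta m^2),\qquad \tau_2=\alpha\big(m-\tfrac43m^2\big)+\beta\big(\tfrac23m-m^2\big).
\end{gather*}

\begin{corollary}
A point $(x,1,z,v,w)$ with $|x|<1$ and $z\ge0$ belongs to $\A(1)$ if and only if
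\[
z\le\frac{1-x^2}{4},\qquad 0\le\tau\le m(1-m),\qquad P_{\min}\le P\le P_{\max},
\]
where
\begin{align*}
P_{\max}&=-6(1-x)z+\sqrt{\big(Q-6(1-x)z\big)^2+\tfrac98(1-x^2+4z)^3},\\
P_{\min}&=\begin{cases}
-Q+24\alpha^2\beta(1-m)+4\alpha^3-4\alpha^2\sqrt{\alpha^2+12\beta\tau},&\tau\le\tau_1,\\[1mm]
6(1+x)z+\sqrt{\big(Q-6(1+x)z\big)^2+(1-x^2-4z)^3},&\tau_1<\tau<\tau_2,\\[1mm]
Q+24\alpha\beta^2m+4\beta^3-4\beta^2\sqrt{\beta^2+12\alpha(m-m^2-\tau)},&\tau\ge\tau_2 .
\end{cases}
\end{align*}
\end{corollary}

\begin{proof}
The bounds on $z$ say that $0\le m\le\frac12$, so $\mu=m$ and $r=1-m$. Equations~\eqref{Phi} give
\begin{equation}\label{PQ}
P+Q=24\alpha^2\beta(1-m-g),\qquad P-Q=24\alpha\beta^2(m^2+D),\qquad \tau=\alpha g+\beta D .
\end{equation}
Fix $x,z,w$. As $P$ increases, the point $(g,D)$ moves along the line $\alpha g+\beta D=\tau$, with $g$ decreasing and $D$ increasing. The graphs of $D_\pm(m,\cdot)$ both rise from $(0,0)$ to $(m-m^2,m-m^2)$, and $\alpha+\beta=1$. Hence the line meets the region between them exactly when $0\le\tau\le m-m^2$. It does so in a segment that runs from the lower graph to the upper one.

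At the upper end $(r-g)(r^2+D)=r^3$. By~\eqref{PQ} this reads
\[
(P+Q)\big(P-Q+12(1-x)z\big)=\tfrac98(1-x^2+4z)^3 .
\]
Both factors are positive, so $P=P_{\max}$.

For the lower end, note that the junctions in~\eqref{Dminus} correspond to $\tau=\tau_1$ and $\tau=\tau_2$. On the first branch $g\ge0$ solves $3\beta g^2+\alpha g=\tau$. On the third, $e=m-m^2-D\ge0$ solves $3\alpha e^2+\beta e=m-m^2-\tau$. On the second, $(m-g)(m^2+D)=\frac89m^3$, that is,
\[
\big(P+Q-12(1+x)z\big)(P-Q)=(1-x^2-4z)^3,
\]
again with positive factors. Solving these quadratic equations and using~\eqref{PQ}, we get $P=P_{\min}$.
\end{proof}

\begin{remark}
For $z\ge0$, substituting $P_{\min}$ and $P_{\max}$ into $v=(P+1+3x^2)/12$ gives the functions $v_{\min}$ and $v_{\max}$ of~\cite{ALS}. For $z<0$, the expression for $v_{\max}$ printed in the arXiv version has to be evaluated at $(-x,-z,-w)$, since it is not invariant under~\eqref{refl}. For example, it equals $(2+9\sqrt3)/96$ at $(x,z,w)=(0,\frac18,\frac1{16})$, but $17/96$ at $(0,-\frac18,-\frac1{16})$.
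\end{remark}

\section{Conclusion}\label{sec:concl}

All sections $x=\mathrm{const}\in(-T,T)$ of the set $\A(T)$ are copies of one three-dimensional body $K$, and the two types of geometrically optimal controls account for its lower and upper surfaces. The argument depends on the monotonicity of the trajectory and on the fact that only one of the three moments is nonlinear in $f$. It does not address:
\begin{itemize}
\item the parts of the sphere reached only by bang-bang or mixed trajectories, for which bounds on the number of switchings are given in~\cite{ALS2};
\item singular attainable sets in free nilpotent groups of step at least 4, where further nonlinear moments appear.
\end{itemize}

\end{document}
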